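\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\VW}{\mathbf{VW}}
\newcommand{\VC}{\mathbf{VC}}
\newcommand{\Vn}{\mathbf{Vn}}
\newcommand{\VWn}{\mathbf{VWn}}
\newcommand{\VCn}{\mathbf{VCn}}
\newcommand{\K}{\mathbf{K}_2}
\newcommand{\CA}{\mathrm{CA}}
\title{On the Gap between Nute's and Lewis' Conditional Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen showed that Nute's systems for Lewis' logics $\V$, $\VW$ and $\VC$ fail to
derive the axiom CA. This paper asks which further axioms close the gap. It
first answers the question for axioms without nested conditionals. A set of such
axioms yields CA exactly when it is refuted in each of 34, 12 or 6 explicit
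structures, respectively, and these numbers are optimal. It then embeds the
normal bimodal logics, ordered by inclusion, between each of Nute's systems and
its Lewis counterpart. Whether an axiom closes the gap is shown to be
undecidable, both for axioms of conditional depth two and for axioms in two
variables. Finally, each of the three gaps is shown to contain continuum many
maximal logics without CA that have the same selection frames as Lewis' logic.
\end{abstract}

\section{Introduction}

The conditional logics $\V$, $\VW$ and $\VC$ of Lewis (1971, 1973) are often
presented through the systems of Nute (1980, 1984), here called $\Vn$, $\VWn$
and $\VCn$. A recent instance is (Koons, 2026). Wen (2019) discovered that these
systems are too weak. He gave a frame with four worlds that validates $\VCn$ and
refutes the axiom CA, and he proved that Lewis' logics are recovered once CA is
supplied. This gives one countermodel and one amendment. It leaves open which
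other axioms amend Nute's systems, and how far the systems can be strengthened
while CA remains underivable.

I first answer both questions for flat axioms, that is, axioms without nested
conditionals. A set of flat axioms yields CA over $\VCn$ if and only if it is
refuted in each of six structures with four points, one of which comes from
Wen's frame. For $\VWn$ the list has 12 structures, and for $\Vn$ it has 34
(Proposition~\ref{prop:test}). Accordingly, among the extensions of Nute's
systems by flat axioms that fall short of Lewis' logics, exactly 6, 12 and 34
are maximal, although there are continuum many in all. I also show that CA
remains underivable when every theorem of $\VC$ in one variable, of any depth,
is added to $\VCn$.

With nested conditionals no such test is possible. I construct an order
embedding of all normal bimodal logics into each of the three gaps, which sends
the inconsistent logic to Lewis' logic (Proposition~\ref{prop:embed}). From the
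construction I obtain that no algorithm decides whether a given theorem of $\V$
amends Nute's system. This holds for axioms of depth two with any number of
variables, and for axioms in two variables with any depth
(Proposition~\ref{prop:undec}). By the preceding results, neither bound can be
lowered.

Finally, I show that frame countermodels do not suffice for proving CA
underivable. Each of Lewis' three logics has continuum many maximal proper
sublogics that contain Nute's system and are valid in exactly the same frames
as Lewis' logic (Proposition~\ref{prop:frames}). As in Wen's proof, the
selection function of a frame takes arbitrary sets of worlds as arguments.

Several of the methods are borrowed. The passage from flat axioms to finite
structures goes back to Lewis (1974), and characteristic formulas to Jankov
(1963). Simulations of bimodal logics originate with Thomason (1974); see
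(Kracht and Wolter, 1997). Axioms that take effect only where a fixed formula
fails are used in the work of Blok (1978) and Chagrov (1990).
Propositions~\ref{prop:undec} and~\ref{prop:frames} parallel the results
obtained by their methods over the modal logic $\mathbf{K}$, for which see
(Takahashi, 2025). What has to be shown here is that a single failure of CA can
support a simulation while all of Nute's axioms, including centering, stay
valid. Lattices of conditional logics have recently been studied by Rosella and
Weiss (2026), who determine the Post complete normal systems, give an incomplete
normal system, and draw comparisons with multimodal logic. I know of no work
after Wen's on the logics between Nute's and Lewis'.

\section{Preliminaries}

Formulas are built from variables and $\bot$ by the Boolean connectives and $>$.
The connectives $\land$ and $\lor$ bind more tightly than $>$. The \emph{depth}
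of a formula is the greatest nesting of $>$ in it. A formula is \emph{Boolean}
if its depth is $0$, and \emph{flat} if its depth is at most $1$. The following
axioms and rules will be used, with the names they have in (Wen, 2019).
\begin{description}
\item[(PC)] The classical tautologies and modus ponens
\item[(ID)] $\varphi>\varphi$
\item[(CM)] $(\varphi>\psi\land\chi)\to(\varphi>\psi)\land(\varphi>\chi)$
\item[(CC)] $(\varphi>\psi)\land(\varphi>\chi)\to(\varphi>\psi\land\chi)$
\item[(CV)] $(\varphi>\chi)\land\neg(\varphi>\neg\psi)\to(\varphi\land\psi>\chi)$
\item[(MOD$'$)] $(\neg\varphi>\varphi)\to(\psi>\varphi)$
\item[(CSO)] $(\varphi>\psi)\land(\psi>\varphi)\to((\varphi>\chi)\leftrightarrow(\psi>\chi))$
\item[(CMP)] $(\varphi>\psi)\to(\varphi\to\psi)$
\item[(CS)] $\varphi\land\psi\to(\varphi>\psi)$
\item[(CA)] $(\varphi>\chi)\land(\psi>\chi)\to(\varphi\lor\psi>\chi)$
\item[(RCEC)] $\dfrac{\varphi\leftrightarrow\psi}{(\chi>\varphi)\leftrightarrow(\chi>\psi)}$
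\item[(RCK)] $\dfrac{\psi_1\land\dots\land\psi_n\to\psi}
{(\varphi>\psi_1)\land\dots\land(\varphi>\psi_n)\to(\varphi>\psi)}$ \quad $(n\geq0)$
\item[(RE)] Replacement of provable equivalents
\end{description}
An axiom is identified with its instance in distinct variables. A \emph{logic}
is a set of formulas that contains the tautologies, ID, CM, CC, CV, MOD$'$ and
CSO, and is closed under modus ponens, RCEC and uniform substitution. The least
logic is $\Vn$. The least logic containing a logic $\bL'$ and a set $\Gamma$ is
written $\bL'+\Gamma$. Nute's other systems are
\[
\VWn=\Vn+\mathrm{CMP},\qquad \VCn=\VWn+\mathrm{CS}.
\]
I take two facts from (Wen, 2019, Proposition 3 and its proof). Every logic is
closed under RCK and RE. Adding CA to $\Vn$ gives $\V$, and hence adding it to
$\VWn$ and $\VCn$ gives $\VW$ and $\VC$.

\emph{Throughout the paper, $\bL$ is any one of $\Vn$, $\VWn$ and $\VCn$, and
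$\bL^*=\bL+\CA$.} A formula or set of formulas $\Gamma$ \emph{amends} $\bL$ if
$\bL+\Gamma=\bL^*$.

A \emph{frame} is a pair $(W,f)$ with $W\neq\emptyset$ and
$f:W\times\wp(W)\to\wp(W)$. Under a valuation, truth sets are defined
classically for the Boolean connectives, and
$[\varphi>\psi]=[\varphi]\Rightarrow[\psi]$, where
\[
X\Rightarrow Y=\{w\in W\mid f(w,X)\subseteq Y\}.
\]
A \emph{general frame} has in addition a Boolean algebra of \emph{admissible}
subsets of $W$, closed under $\Rightarrow$, in which valuations must take their
values. A formula is valid if it is true at all worlds under all valuations.
Validity in a frame or general frame is preserved by modus ponens, RCEC and
substitution.

The truth of a flat formula at a world involves only the selection function of
that world. So define a \emph{structure} to be a triple $P=(U,h,o)$ with
$h:\wp(U)\to\wp(U)$ and $o\in U$. Flat formulas are evaluated at $o$. Thus a
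variable $r$ is true if $o\in[r]$, and $\varphi>\psi$, for Boolean $\varphi$ and
$\psi$, is true if $h([\varphi])\subseteq[\psi]$. The structure \emph{validates}
a flat formula if it is true under all valuations, and \emph{refutes} it
otherwise. Every structure validates CM and CC. Validity of ID is the first
condition below, and given that condition, the other axioms correspond to the
conditions named after them.
\begin{description}
\item[(id)] $h(X)\subseteq X$
\item[(mod)] If $h(X)=\emptyset$, then $h(Y)\cap X=\emptyset$
\item[(cv)] If $h(X)\cap Y\neq\emptyset$, then $h(X\cap Y)\subseteq h(X)$
\item[(cso)] If $h(X)\subseteq Y$ and $h(Y)\subseteq X$, then $h(X)=h(Y)$
\item[(cmp)] If $o\in X$, then $o\in h(X)$
\item[(cs)] If $o\in X$, then $h(X)\subseteq\{o\}$
\item[(ca)] $h(X\cup Y)\subseteq h(X)\cup h(Y)$
\end{description}
An \emph{$\bL$-structure} is one that validates the axioms of $\bL$. The next
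three lemmas adapt standard tools to this setting.

\begin{lem}\label{lem:frame}
Let $P=(U,h,o)$ satisfy (id), with $h(U)\neq\emptyset$. Let $\mathrm{Fr}(P)$ be
the frame on $U$ with $f(o,X)=h(X)$ and $f(x,X)=X\cap\{x\}$ for $x\neq o$. Then
$P$ and $\mathrm{Fr}(P)$ validate the same flat formulas.
\end{lem}
\begin{proof}
They agree at $o$. At any other world $>$ is material implication. Suppose a
flat formula is false at such a world. Give the variables true there the value
$U$, and the others the value $\emptyset$. Since
$h(\emptyset)=\emptyset\neq h(U)$, the conditionals are now evaluated materially
in $P$, so $P$ refutes the formula.
\end{proof}

\begin{lem}\label{lem:finite}
If a flat formula $\varphi$ is not in a logic $\bL'$, then some finite structure
refutes $\varphi$ and validates all flat members of $\bL'$.
\end{lem}
\begin{proof}
Take a maximal $\bL'$-consistent set $\Delta$ containing $\neg\varphi$. Let $U$
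be the set of truth assignments to the variables of $\varphi$. For
$X\subseteq U$, let $\theta_X$ be a Boolean formula in these variables that is
satisfied by exactly the members of $X$. Let $o$ be the assignment with
$\theta_{\{o\}}\in\Delta$. By RCK, the sets $Y$ with
$(\theta_X>\theta_Y)\in\Delta$ include $U$ and are closed under intersections
and supersets. Let $h(X)$ be the least of them.

Given a valuation in $U$, let $\sigma$ replace each variable $r$ by
$\theta_{[r]}$. For Boolean $\psi$, the formula $\sigma\psi$ is tautologically
equivalent to $\theta_{[\psi]}$. By RE, it follows that a flat $\psi$ is true in
$(U,h,o)$ iff $\sigma\psi\in\Delta$. Hence the flat members of $\bL'$ are valid.
If each variable of $\varphi$ is given the set of assignments satisfying it,
then $\sigma\varphi$ is equivalent to $\varphi$, so $\varphi$ is false.
\end{proof}

A \emph{morphism} from $Q=(U',h',o')$ to $P=(U,h,o)$ is a map $\pi:U'\to U$ with
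\[
\pi(o')=o,\qquad \pi[h'(\pi^{-1}X)]=h(X)\quad\text{for all }X\subseteq U.
\]
Given $Q$ and any surjection $\pi:U'\to U$, these equations define a structure
on $U$, the \emph{image} of $Q$ under $\pi$.

\begin{lem}\label{lem:char}
\begin{enumerate}
\item[(a)] If there is a morphism from $Q$ to $P$, then $P$ validates every flat
formula that $Q$ validates.
\item[(b)] For each finite $P$ there is a flat formula $\chi_P$ that is refuted
in exactly the structures having a morphism to $P$.
\item[(c)] If a finite $P$ refutes CA, then $\chi_P\in\V$.
\end{enumerate}
\end{lem}
\begin{proof}
The second equation in the definition of a morphism says that, for all
$X,Y\subseteq U$, we have $h'(\pi^{-1}X)\subseteq\pi^{-1}Y$ iff
$h(X)\subseteq Y$. So a valuation in $P$ and its inverse image in $Q$ make the
same flat formulas true. This proves (a).

For (b), choose satisfiable Boolean formulas $\theta_x$ $(x\in U)$ such that
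each truth assignment satisfies exactly one of them. Put
$\theta_X=\bigvee_{x\in X}\theta_x$, and let $\chi_P$ be the negation of
\[
\theta_o\land\bigwedge_{h(X)\subseteq Y}(\theta_X>\theta_Y)\land
\bigwedge_{h(X)\nsubseteq Y}\neg(\theta_X>\theta_Y).
\]
A valuation in $Q$ determines a map $\pi:U'\to U$ by
$\pi^{-1}\{x\}=[\theta_x]$, and every map arises in this way. The displayed
formula is true iff $\pi$ is a morphism.

For (c), suppose $\chi_P\notin\V$. By Lemma~\ref{lem:finite}, some structure
validates CA and refutes $\chi_P$. By (b) and (a), $P$ validates CA.
\end{proof}

\section{Flat Amendments of Nute's Axiomatizations}

Let $\prec$ be an asymmetric relation, not necessarily transitive, on a set $S$
with $0\notin S$. Define $h_\prec$ on the subsets of $S$, and $h_\prec^+$ on the
subsets of $S\cup\{0\}$, by
\[
h_\prec(X)=\begin{cases}\{x\}&\text{if }X=\{x,y\}\text{ and }x\prec y\\
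X&\text{otherwise,}\end{cases}
\qquad
h^+_\prec(X)=\begin{cases}\{0\}&\text{if }0\in X\\
h_\prec(X)&\text{otherwise.}\end{cases}
\]
At the world where it refutes CA, Wen's frame has the function $h_\prec^+$ for
$S=\{1,2,3\}$ and the single pair $1\prec2$.

\begin{lem}\label{lem:graph}
Both functions satisfy (id), (mod), (cv) and (cso). If $\prec$ is nonempty and
$|S|\geq3$, both violate (ca).
\end{lem}
\begin{proof}
Condition (id) is clear, and (mod) holds because only $\emptyset$ is sent to
$\emptyset$. Write $h=h_\prec$. For (cv), there is nothing to prove if
$h(X)=X$. Otherwise $X=\{x,y\}$ with $x\prec y$, and the hypothesis gives
$x\in Y$. Then $X\cap Y$ is $X$ or $\{x\}$, and $h(X\cap Y)=\{x\}$.

For (cso), if $h(X)=X$ and $h(Y)=Y$, the hypotheses give $X=Y$. Otherwise, by
symmetry, let $X=\{x,y\}$ with $x\prec y$, so that $x\in Y$. If $h(Y)=Y$, then
$Y\subsetneq X$, and $Y=\{x\}$. If $Y=\{x',y'\}$ with $x'\prec y'$, then
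$x'\in X$. Here $x'\neq x$ would give $x'=y$ and $y'=x$, against asymmetry. In
both cases $h(Y)=\{x\}=h(X)$.

For $h_\prec^+$, if $0\in X$, the hypothesis of either condition puts $0$ in
$Y$, and all the values concerned are $\{0\}$. The same applies to (cso) if
$0\in Y$. The remaining cases are those of $h$.

Finally, let $x\prec y$ and let $z$ be a third point of $S$. Then $y$ is
selected from $\{x,y,z\}$, but neither from $\{x,y\}$ nor from $\{z\}$.
\end{proof}

Call a structure \emph{critical} if it has one of the forms
\[
(\{1,2,3\},h_\prec,o),\qquad(\{0,1,2,3\},h^+_\prec,o),
\]
where $\prec$ is a nonempty asymmetric relation on $\{1,2,3\}$ and $o$ is any
point. Isomorphic structures will be identified. Up to isomorphism there are six
such relations. The table gives the number of orbits of $\{1,2,3\}$ under the
automorphisms of each.
\begin{center}
\begin{tabular}{lcc}
Relation & Orbits & Orbits without a predecessor\\\hline
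$1\prec2$ & 3 & 2\\
$1\prec2,\ 2\prec3$ & 3 & 1\\
$1\prec2,\ 1\prec3$ & 2 & 1\\
$1\prec3,\ 2\prec3$ & 2 & 1\\
$1\prec2,\ 2\prec3,\ 1\prec3$ & 3 & 1\\
$1\prec2,\ 2\prec3,\ 3\prec1$ & 1 & 0\\\hline
Total & 14 & 6
\end{tabular}
\end{center}
There are thus $14$ critical structures with three points and $14+6$ with four.
One with three points never satisfies (cs), and satisfies (cmp) iff there is no
$x\prec o$. One with four points satisfies both conditions if $o=0$, and
violates (cmp) otherwise. So the number $n_{\bL}$ of critical $\bL$-structures
is
\[
n_{\Vn}=34,\qquad n_{\VWn}=12,\qquad n_{\VCn}=6.
\]
I now show that every failure of CA reduces to one of these.

\begin{lem}\label{lem:reduce}
Every $\bL$-structure that refutes CA has a critical $\bL$-structure as an
image.
\end{lem}
\begin{proof}
Let $(U,h,o)$ be the structure, and suppose that $S=h(X\cup Y)$ is not included
in $h(X)\cup h(Y)$. By (id) and symmetry, we may assume that
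$S\cap X\nsubseteq h(X)$. By (cso), $h(S)=S$. By (cv), $h(X)\subseteq S$, and
then $h(S\cap X)=h(X)$ by (cso). Put
\[
A=h(X),\qquad B=(S\cap X)-A,\qquad C=S-X.
\]
These sets are disjoint and have union $S$. The set $B$ is nonempty by
assumption, and $A$ is nonempty by (mod). If $C$ were empty, we would have
$h(X)=h(S\cap X)=h(S)=S$, and $B$ would be empty. So all three are nonempty,
and $h(A\cup B)=A$. Consider two cases.
\begin{enumerate}
\item $h(U)\cap S\neq\emptyset$. Then $S=h(S)\subseteq h(U)$ by (cv). Send $A$
to $1$, $B$ to $2$, and all other points to $3$.
\item $h(U)\cap S=\emptyset$. By (mod), $h(U)\neq\emptyset$. Send $A$, $B$, $C$
to $1$, $2$, $3$, and $U-S$ to $0$.
\end{enumerate}
By Lemma~\ref{lem:char}(a), the image is an $\bL$-structure. Its function $k$
satisfies $k(\{1,2,3\})=\{1,2,3\}$ and $k(\{1,2\})=\{1\}$. In the second case it
also satisfies $k(\{0,1,2,3\})=\{0\}$. Every point therefore lies in some value
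of $k$, and by (mod), $k$ sends nonempty sets to nonempty sets. In the second
case, (cv) now gives $k(Z)=\{0\}$ whenever $0\in Z$. For distinct
$x,y\in\{1,2,3\}$, let $x\prec y$ iff $k(\{x,y\})=\{x\}$. This relation is
asymmetric, $1\prec2$, and $k$ is $h_\prec$ or $h_\prec^+$.
\end{proof}

\begin{prop}\label{prop:test}
Let $\Gamma$ be any set of flat formulas. Then $\CA\in\bL+\Gamma$ iff each of
the $n_{\bL}$ critical $\bL$-structures refutes some member of $\Gamma$.
\end{prop}
\begin{proof}
If a critical $\bL$-structure $P$ validates $\Gamma$, then by
Lemmas~\ref{lem:frame} and~\ref{lem:graph}, $\mathrm{Fr}(P)$ validates
$\bL+\Gamma$ and refutes CA. Conversely, suppose $\CA\notin\bL+\Gamma$. By
Lemma~\ref{lem:finite}, some $\bL$-structure validates $\Gamma$ and refutes CA.
By Lemmas~\ref{lem:reduce} and~\ref{lem:char}(a), some critical $\bL$-structure
validates $\Gamma$.
\end{proof}

The test determines the strongest flat extensions of Nute's systems that stay
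below Lewis' logics.

\begin{cor}\label{cor:max}
Among the logics $\bL+\Gamma\subsetneq\bL^*$ with $\Gamma$ a set of flat
formulas, exactly $n_{\bL}$ are maximal, and each of the others is included in a
maximal one. No list of fewer than $n_{\bL}$ structures can replace the list in
Proposition~\ref{prop:test}.
\end{cor}
\begin{proof}
There is no morphism between distinct critical structures. Indeed, a critical
structure selects $x$ from $\{x\}$, so a morphism to it is surjective. Between
structures of equal size it is therefore an isomorphism. A critical structure
with four points selects a singleton from its domain, and so do its images,
whereas one with three points does not. Hence, for critical $P$ and $Q$, the
formula $\chi_Q$ is valid in $P$ iff $P\neq Q$. Also $\chi_Q\in\V$ by
Lemma~\ref{lem:char}(c).

For a critical $\bL$-structure $P$, let $\bL_P$ extend $\bL$ by all flat members
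of $\bL^*$ valid in $P$. By Proposition~\ref{prop:test}, $\bL_P\neq\bL^*$, and
every logic in question is included in some $\bL_P$. If $P\neq Q$, then
$\chi_Q\in\bL_P$, while $\chi_Q\notin\bL_Q$ because $\mathrm{Fr}(Q)$ validates
$\bL_Q$. So the logics $\bL_P$ are pairwise incomparable.

For the last claim, let $\Gamma_P$ consist of the formulas $\chi_Q$ for the
critical $\bL$-structures $Q\neq P$. Over $\bL$, no $\Gamma_P$ yields CA, but
the union of any two does. An adequate list must therefore contain a structure
validating $\Gamma_P$ for each $P$, and these structures must be distinct.
\end{proof}

The test is easy to apply. For example, conditional excluded middle,
$(\varphi>\psi)\lor(\varphi>\neg\psi)$, yields CA, because every critical
structure selects more than one point from $\{1,2,3\}$. Another example will be
needed later. Fix variables $p$ and $q$, and let
\[
F=(p>q)\land\neg(p\lor q>q).
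\]
The axiom $\neg F$ is a close relative of the rule S of Kraus, Lehmann and
Magidor (1990).

\begin{cor}\label{cor:F}
\begin{enumerate}
\item[(a)] A logic contains CA iff it contains $\neg F$.
\item[(b)] For flat $\alpha$, it is NP-complete whether $\CA\in\bL+\alpha$, and
it is decidable whether $\alpha$ amends $\bL$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) The formula $\neg F$ follows from CA and ID. In a critical structure with
$x\prec y$ and $\{x,y,z\}=\{1,2,3\}$, it is false when $[p]=\{x,y\}$ and
$[q]=\{x,z\}$. Hence $\CA\in\Vn+\neg F$.

(b) For membership in NP, guess a refuting valuation for each critical
$\bL$-structure. For hardness, take a Boolean $\psi$ without $p$ and $q$, and
let $\alpha=\psi\to\neg F$. If $\psi$ is unsatisfiable, $\alpha$ is a tautology.
Otherwise a substitution of $\top$ and $\bot$ for the variables of $\psi$ gives
$\neg F$. Lastly, $\alpha$ amends $\bL$ iff $\CA\in\bL+\alpha$ and
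$\alpha\in\bL^*$, and $\bL^*$ is decidable (Lewis, 1973).
\end{proof}

So two variables suffice for an amendment. One does not, even with nesting.

\begin{prop}\label{prop:one}
Let $\Gamma$ be the set of all theorems of $\VC$ containing at most one
variable. Then $\CA\notin\VCn+\Gamma$.
\end{prop}
\begin{proof}
Let $P$ be a critical $\VCn$-structure. It suffices to show that
$\mathrm{Fr}(P)$ validates $\Gamma$. Given a value for a variable $r$, two of
the worlds $1,2,3$ agree on $r$. Let $\pi$ identify these two, and let $Q$ be
the image of $P$. Then $Q$ is a $\VCn$-structure with three points. Since all
critical $\VCn$-structures have four points, $Q$ validates CA by
Lemma~\ref{lem:reduce}. So $\mathrm{Fr}(Q)$ validates $\VC$.

The functions $f$ of $\mathrm{Fr}(P)$ and $f'$ of $\mathrm{Fr}(Q)$ satisfy
$\pi[f(x,\pi^{-1}X)]=f'(\pi(x),X)$. For $x=0$ this is the definition of $Q$, and
otherwise both sides are $X\cap\{\pi(x)\}$. Give $r$ in $\mathrm{Fr}(Q)$ the
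image of its value in $\mathrm{Fr}(P)$. By induction, the truth set in
$\mathrm{Fr}(P)$ of any formula in $r$ is the inverse image of its truth set in
$\mathrm{Fr}(Q)$. Hence the theorems of $\VC$ in $r$ are true at all worlds of
$\mathrm{Fr}(P)$.
\end{proof}

Although only finitely many of the flat extensions are maximal, there are
continuum many altogether.

\begin{prop}
There are flat theorems $\chi_3,\chi_4,\dots$ of $\V$ such that, for every
$I\subseteq\{3,4,\dots\}$, we have $\chi_m\in\bL+\{\chi_n\mid n\in I\}$ iff
$m\in I$.
\end{prop}
\begin{proof}
Let $P_n=(\{0,\dots,n\},h_\prec^+,0)$, where $\prec$ is a directed cycle through
$1,\dots,n$. Let $\chi_n=\chi_{P_n}$. By Lemmas~\ref{lem:graph}
and~\ref{lem:char}(c), $P_n$ is a $\VCn$-structure and $\chi_n\in\V$.

Suppose $\pi$ is a morphism from $P_m$ to $P_n$. As before, it is surjective.
Let $x\prec y$ in $P_n$, and let $Z=\pi^{-1}\{x,y\}$. Then $0\notin Z$, and the
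set selected from $Z$ has image $\{x\}$, so it differs from $Z$. Hence
$Z=\{x',y'\}$ with $x'\prec y'$, $\pi(x')=x$ and $\pi(y')=y$. So each of
$1,\dots,n$ has exactly one preimage, and the preimages form a directed cycle of
length $n$ in $P_m$. This forces $m=n$. Therefore $\mathrm{Fr}(P_m)$ validates
$\VCn$ and every $\chi_n$ with $n\neq m$, while it refutes $\chi_m$.
\end{proof}

\section{Nested Amendments of Nute's Axiomatizations}

Write $\Box\varphi$ for $\neg\varphi>\varphi$, so that MOD$'$ reads
$\Box\varphi\to(\psi>\varphi)$. The familiar properties of this operator do not
depend on CA. In every logic:
\begin{description}
\item[(N1)] If $\varphi_1\land\dots\land\varphi_n\to\varphi$ is a theorem
$(n\geq0)$, so is $\Box\varphi_1\land\dots\land\Box\varphi_n\to\Box\varphi$.
\item[(N2)] $\Box(\varphi\leftrightarrow\varphi')\land
\Box(\psi\leftrightarrow\psi')\to((\varphi>\psi)\leftrightarrow(\varphi'>\psi'))$
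is a theorem.
\end{description}
For N1, MOD$'$ gives $\Box\varphi_i\to(\neg\varphi>\varphi_i)$, and RCK applies.
For N2, the first conjunct gives $\varphi>\varphi'$ and $\varphi'>\varphi$ by
MOD$'$, ID and RCK, so CSO allows the antecedent to be changed. The second
conjunct allows the consequent to be changed, by MOD$'$ and RCK.

Reserve a third variable $s$. \emph{Bimodal formulas} are built from the
variables other than $p,q,s$, using $\bot$, the Boolean connectives, and
operators $\Box_1,\Box_2$ with duals $\Diamond_1,\Diamond_2$. Let $r$ be one of
their variables. The least normal bimodal logic containing a set $\Sigma$ is
written $\K+\Sigma$. All Kripke frames are nonempty. Put
\[
c_1=(p>q),\qquad c_2=(p>\neg q),\qquad c_0=\neg p\land\neg c_1\land\neg c_2.
\]
Define a translation $t$ of bimodal formulas that fixes variables and $\bot$,
commutes with the Boolean connectives, and satisfies
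\[
t(\Box_i\beta)=c_i>\bigl(p\lor(c_0>t(\beta))\bigr)\qquad(i=1,2).
\]
The new axioms are
\[
\begin{aligned}
T_1&=F\land\Box r\to\Box\Box r,\\
T_2&=F\to\neg\Box\neg c_0,\\
A(\beta)&=F\to\Box(c_0\to t(\beta)).
\end{aligned}
\]
For a set $\Sigma$ of bimodal formulas, let
\[
\bL[\Sigma]=\bL+\bigl(\{T_1,T_2\}\cup\{A(\beta)\mid\beta\in\Sigma\}\bigr).
\]
Each new axiom follows tautologically from $\neg F$, and so is a theorem of
$\V$. Thus $\bL\subseteq\bL[\Sigma]\subseteq\bL^*$. Informally, the axioms say
that a model of $\Sigma$ is visible from every world where $F$ holds.

\begin{lem}\label{lem:derive}
If $\beta\in\K+\Sigma$, then $A(\beta)\in\bL[\Sigma]$. If $\K+\Sigma$ is
inconsistent, then $\neg F\in\bL[\Sigma]$.
\end{lem}
\begin{proof}
Let $G$ be the set of formulas $\varphi$ with
$(F\to\Box\varphi)\in\bL[\Sigma]$. By N1, $G$ includes $\Vn$ and is closed under
modus ponens. Moreover,
\begin{equation}
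\text{if }\varphi\in G,\text{ then }(\psi>\varphi)\in G.\tag{$*$}
\end{equation}
Indeed, $T_1$ gives $F\to\Box\Box\varphi$, and MOD$'$ and N1 give
$\Box\Box\varphi\to\Box(\psi>\varphi)$.

Let $\Lambda$ be the set of $\beta$ with $A(\beta)\in\bL[\Sigma]$, that is, with
$(c_0\to t(\beta))\in G$. It contains $\Sigma$ and the tautologies, and is
closed under modus ponens. It contains the distribution axioms for $\Box_1$ and
$\Box_2$, whose translations are in $\Vn$ by two applications of RCK. It is
closed under substitution, since $t$ commutes with substitution and no bimodal
variable occurs in $F$ or the $c_j$. For necessitation, let $\beta\in\Lambda$.
Then each of the following is in $G$.
\begin{enumerate}
\item $c_0\to t(\beta)$\hfill Assumption
\item $c_0>(c_0\to t(\beta))$\hfill (1), $(*)$
\item $(c_0>(c_0\to t(\beta)))\to(c_0>t(\beta))$\hfill in $\Vn$ by ID, RCK
\item $p\lor(c_0>t(\beta))$\hfill (2), (3), PC
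\item $c_i>(p\lor(c_0>t(\beta)))$\hfill (4), $(*)$
\item $c_0\to t(\Box_i\beta)$\hfill (5), PC
\end{enumerate}
Hence $\K+\Sigma\subseteq\Lambda$. Finally, $A(\bot)$ and $T_2$ give $\neg F$.
\end{proof}

For the converse I enlarge Wen's frame in such a way that the truth of $F$ fixes
the values of $p$, $c_0$, $c_1$ and $c_2$. Let
$\mathfrak{M}=(M,R_1,R_2,\mathcal{A})$ be a bimodal general frame. Thus
$\mathcal{A}$ is a Boolean algebra of subsets of $M\neq\emptyset$, closed under
inverse images along $R_1$ and $R_2$. Take three new worlds $o,a,b$, put
$M_j=M\times\{j\}$, and let
\[
W=\{o,a,b\}\cup M_0\cup M_1\cup M_2.
\]
For $m\in M$, let
\[
\begin{aligned}
N(m,0)&=\{a,b\}\cup\{(n,1)\mid mR_1n\}\cup\{(n,2)\mid mR_2n\},\\
N(m,1)&=\{a,(m,0)\},\\
N(m,2)&=\{b,(m,0)\}.
\end{aligned}
\]
Define $f$ as follows.
\begin{itemize}
\item $f(o,X)$ is $\{o\}$ if $o\in X$, is $\{a\}$ if $X=\{a,b\}$, and is $X$
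otherwise.
\item For $x\in\{a,b\}$, $f(x,X)=X\cap\{x\}$.
\item For any other $x$, $f(x,X)$ is the first nonempty set among $X\cap\{x\}$,
$X\cap N(x)$ and $X$, and $f(x,\emptyset)=\emptyset$.
\end{itemize}
Call $X\subseteq W$ admissible if its three slices $X^j=\{m\mid(m,j)\in X\}$
belong to $\mathcal{A}$. Denote the result by $\mathfrak{M}^\sharp$.

\begin{lem}\label{lem:model}
$\mathfrak{M}^\sharp$ is a general frame validating $\VCn$, $T_1$ and $T_2$.
Moreover:
\begin{enumerate}
\item[(a)] $F$ is false at every world other than $o$. It is true at $o$ iff
\[
[p]=\{a,b\}\quad\text{and}\quad\{a\}\subsetneq[q]\subseteq W-\{o,b\}.
\]
\item[(b)] $A(\beta)$ is valid in $\mathfrak{M}^\sharp$ iff $\beta$ is valid in
$\mathfrak{M}$.
\end{enumerate}
\end{lem}
\begin{proof}
First I check closure under $\Rightarrow$. For admissible $Z$, let $N^{-1}Z$ be
the set of $x\in M_0\cup M_1\cup M_2$ with $N(x)\cap Z\neq\emptyset$. Its slice
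with index $0$ is $M$ or $R_1^{-1}[Z^1]\cup R_2^{-1}[Z^2]$, and each of its
other slices is $M$ or $Z^0$. So it is admissible. If $X\subseteq Y$, then
$X\Rightarrow Y$ is $W$. Otherwise it agrees outside $\{o,a,b\}$ with
\[
(X\cap Y)\cup\bigl(N^{-1}X-(X\cup N^{-1}(X-Y))\bigr).
\]
Hence $X\Rightarrow Y$ is admissible whenever $X$ and $Y$ are.

The function $f(o,\cdot)$ is $h_\prec^+$ for the single pair $a\prec b$, with
$o$ in the role of $0$. By Lemma~\ref{lem:graph}, the axioms of $\Vn$ hold at
$o$, and clearly so do CMP and CS. At $a$ and $b$ the conditional is material.
Any other world $x$ selects the minimal members of $X$ in a ranking in which $x$
alone is lowest. So the axioms of $\VCn$, and also CA, hold at all worlds other
than $o$. In particular, $F$ is false at those worlds.

For (a), suppose $f(o,[p])\subseteq[q]$ and
$f(o,[p]\cup[q])\nsubseteq[q]$. The second condition excludes $o\in[q]$, and the
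first then excludes $o\in[p]$. The second also gives $[p]\nsubseteq[q]$, so
$f(o,[p])\neq[p]$. Hence $[p]=\{a,b\}$, $a\in[q]$ and $b\notin[q]$. The second
condition excludes $[q]=\{a\}$ as well. Conversely, the displayed conditions
give $f(o,[p])=\{a\}\subseteq[q]$ and $b\in f(o,[p]\cup[q])-[q]$.

Now fix a valuation making $F$ true at $o$. The set $f(x,\{a,b\})$ is $\{a\}$
for $x\in\{o,a\}\cup M_1$, is $\{b\}$ for $x\in\{b\}\cup M_2$, and is $\{a,b\}$
for $x\in M_0$. Therefore
\[
[c_1]=\{o,a\}\cup M_1,\qquad[c_2]=\{b\}\cup M_2,\qquad[c_0]=M_0.
\]
A formula $\Box\varphi$ is true at $o$ iff $[\varphi]=W$, in which case it is
true everywhere. This verifies $T_1$ and $T_2$. Furthermore, for $i=1,2$,
\[
f((m,0),[c_i])-[p]=\{(n,i)\mid mR_in\},\qquad f((n,i),[c_0])=\{(n,0)\}.
\]
In $\mathfrak{M}$, give each bimodal variable the slice with index $0$ of its
value in $W$. By induction, $t(\beta)$ is true at $(m,0)$ iff $\beta$ is true at
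$m$. So $A(\beta)$ is true at $o$ iff $\beta$ is true throughout $M$. Every
valuation in $\mathfrak{M}$ arises in this way, since we may copy it to $M_0$
and take $[p]=\{a,b\}$ and $[q]=\{a\}\cup M_2$. This proves (b).
\end{proof}

\begin{prop}\label{prop:embed}
Let $\Sigma$ be a set of bimodal formulas.
\begin{enumerate}
\item[(a)] $A(\beta)\in\bL[\Sigma]$ iff $\beta\in\K+\Sigma$.
\item[(b)] $\bL[\Sigma]=\bL^*$ iff $\K+\Sigma$ is inconsistent.
\item[(c)] The map $\Lambda\mapsto\bL[\Lambda]$ is an order embedding of the
normal bimodal logics into the logics between $\bL$ and $\bL^*$. It preserves
nonempty joins and the greatest element.
\item[(d)] $\bL[\Sigma]$ is axiomatized over $\bL$ by theorems of $\V$ of depth
two. If $\Sigma$ is finite, one such axiom suffices, and it can be computed from
$\Sigma$.
\end{enumerate}
\end{prop}
\begin{proof}
One direction of (a) is Lemma~\ref{lem:derive}. If $\beta\notin\K+\Sigma$, then
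the canonical general frame $\mathfrak{M}$ of $\K+\Sigma$ validates $\Sigma$ and
refutes $\beta$ (Blackburn et al., 2001, Chapter 5). By Lemma~\ref{lem:model},
$\mathfrak{M}^\sharp$ validates $\bL[\Sigma]$ and refutes $A(\beta)$.

In the presence of $T_2$, the formula $A(\bot)$ is equivalent to $\neg F$. So
(b) follows from (a) and Corollary~\ref{cor:F}(a). By (a), the map in (c)
preserves and reflects inclusion, and $\bL[\Sigma]=\bL[\K+\Sigma]$. Taking
$\Sigma$ to be a union of normal logics shows that nonempty joins are preserved.
The greatest element is preserved by (b).

For (d), note that $T_1$ and $T_2$ have depth two. Given $\beta$, let
$\varphi=c_0\to t(\beta)$. Choose a new variable $y_\delta$ for each subformula
$\delta$ of $\varphi$ of the form $\psi>\chi$. For a subformula $\psi$ of
$\varphi$, let $\psi^\circ$ be the Boolean formula obtained by replacing its
outermost conditionals by their variables. Let $D$ be the conjunction of all the
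formulas $y_{\psi>\chi}\leftrightarrow(\psi^\circ>\chi^\circ)$, and put
\[
A^\circ(\beta)=F\land\Box D\to\Box\varphi^\circ.
\]
This is a theorem of $\V$ of depth two. Substituting $\delta$ for each
$y_\delta$ turns $D$ into a tautology and $\varphi^\circ$ into $\varphi$, and so
yields $A(\beta)$.

Conversely, I claim that $\Vn+T_1$ contains
$F\land\Box D\to\Box(\psi\leftrightarrow\psi^\circ)$ for every subformula $\psi$
of $\varphi$. The proof is by induction, and N1 settles the atomic and Boolean
cases. For a subformula $\psi>\chi$, the formula $F\land\Box D$ provably implies
each of the following.
\begin{enumerate}
\item $\Box(\psi\leftrightarrow\psi^\circ)\land\Box(\chi\leftrightarrow\chi^\circ)$
\hfill Induction hypothesis
\item $\Box\Box(\psi\leftrightarrow\psi^\circ)\land\Box\Box(\chi\leftrightarrow\chi^\circ)$
\hfill (1), $T_1$
\item $\Box((\psi>\chi)\leftrightarrow(\psi^\circ>\chi^\circ))$\hfill (2), N2, N1
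\item $\Box((\psi>\chi)\leftrightarrow y_{\psi>\chi})$\hfill (3), $\Box D$, N1
\end{enumerate}
By the claim and N1, $A(\beta)$ yields $A^\circ(\beta)$ over $\Vn+T_1$. So each
$A(\beta)$ can be replaced by $A^\circ(\beta)$. For finite $\Sigma$, take the
conjunction of the resulting axioms.
\end{proof}

Thomason (1982) proved that consistency of finitely axiomatized normal bimodal
logics is undecidable. To control the number of variables, I give a direct
reduction using only $r$. The coding of word equations by modal axioms is a
known device; see (Kracht, 1995).

\begin{prop}\label{prop:undec}
There is no algorithm that decides, given a theorem $\alpha$ of $\V$, whether
$\alpha$ amends $\bL$. This remains so under either one of the following
restrictions:
\begin{enumerate}
\item[(a)] $\alpha$ has depth two;
\item[(b)] $\alpha$ contains only two variables.
\end{enumerate}
\end{prop}
\begin{proof}
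There is a monoid $S$, presented by two generators and finitely many relations
$u_k=v_k$, whose word problem is undecidable (Matiyasevich, 1967). Call the
generators $1$ and $2$, and the identity $\varepsilon$. Put
\[
e=\Box_1\bot,\qquad d=\Diamond_1e,\qquad
\boxdot_i\beta=\Box_i(\neg e\to\beta).
\]
For a word $u=i_1\dots i_n$, let
$\boxdot_u=\boxdot_{i_1}\dots\boxdot_{i_n}$. Write $E_{u,v}(\beta)$ for
$\neg e\to(\boxdot_u\beta\leftrightarrow\boxdot_v\beta)$. Given words $u$ and
$v$, let $\Sigma_{u,v}$ consist of the formulas $E_{u_k,v_k}(r)$ together with
$\neg\Box_2\Box_2E_{u,v}(d)$. I show first that $\K+\Sigma_{u,v}$ is
inconsistent iff $u=v$ in $S$.

The pairs of words $(w,w')$ for which $E_{w,w'}(r)$ is derivable form an
equivalence relation containing the defining relations. It is closed under
multiplication by $i$ on the right, by substituting $\boxdot_ir$ for $r$. It is
closed under multiplication by $i$ on the left, because $E_{w,w'}(r)$ is
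tautologically equivalent to
$(\neg e\to\boxdot_wr)\leftrightarrow(\neg e\to\boxdot_{w'}r)$, and $\Box_i$ may
be applied to both sides. So if $u=v$ in $S$, we can derive $E_{u,v}(r)$, then
$E_{u,v}(d)$, and then $\Box_2\Box_2E_{u,v}(d)$, a contradiction.

If $u\neq v$ in $S$, take the Kripke frame $\mathfrak{M}$ on $S\cup\{z\}$, with
$z$ new, whose relations consist of the pairs
\[
m\,R_i\,mi\ \ (m\in S,\ i=1,2),\qquad u\,R_1\,z,\qquad
x\,R_2\,z\ \ (x\in S\cup\{z\}),\qquad z\,R_2\,\varepsilon.
\]
Here $e$ is true exactly at $z$, and $d$ exactly at $u$. For $m\in S$, the
formula $\boxdot_w\beta$ is true at $m$ iff $\beta$ is true at $mw$. So each
$E_{u_k,v_k}(r)$ is valid. The formula $E_{u,v}(d)$ is false at $\varepsilon$,
which every point reaches in two $R_2$-steps. Hence $\mathfrak{M}$ validates
$\Sigma_{u,v}$.

Part (a) now follows from Proposition~\ref{prop:embed}(b) and (d).

For (b), the axioms of $\bL[\Sigma_{u,v}]$ over $\bL$ contain $p$, $q$ and $r$,
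and I replace $p$ and $q$ by formulas in $s$. Let
\[
\hat p=s\lor\Box\neg s,\qquad
\hat q=s\lor(\neg\hat p\land(\hat p>\neg s)),
\]
and let $\hat\varphi$ be the result of substituting $\hat p,\hat q$ for $p,q$ in
$\varphi$. Let $F'$ be the result of substituting $p\land q$ for $s$ in
$\hat F$, and put $T_3=F\to F'$. Let $\alpha$ be the conjunction of $\hat T_1$,
$\hat T_2$, the formulas $\widehat{A(\beta)}$ for $\beta\in\Sigma_{u,v}$, and
$T_3$ with its variables $p,q$ renamed $s,r$. Then $\alpha$ is a theorem of $\V$
in the variables $s$ and $r$.

Suppose $u=v$ in $S$. The proof of Lemma~\ref{lem:derive} never substitutes for
$p$ or $q$ in the added axioms, so it applies unchanged with $\hat p,\hat q$ in
their place. It gives $\neg\hat F\in\bL+\alpha$. Substitution gives $\neg F'$,
and $T_3$ gives $\neg F$. So $\alpha$ amends $\bL$.

Suppose $u\neq v$ in $S$, and take $\mathfrak{M}$ as above, with all sets
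admissible. By Lemma~\ref{lem:model} and substitution, $\mathfrak{M}^\sharp$
validates $\bL$, $\hat T_1$, $\hat T_2$ and the formulas $\widehat{A(\beta)}$,
and it refutes $\neg F$. It remains to check $T_3$. If $F$ is true at a world,
that world is $o$, and $[p\land q]=\{a\}$. When $s$ has the value $\{a\}$, the
formula $\Box\neg s$ is true at $x$ iff $f(x,\{a\})=\emptyset$, that is, iff
$x=b$. Hence $[\hat p]=\{a,b\}$ and $[\hat q]=\{a\}\cup M_2$. By
Lemma~\ref{lem:model}(a), $F'$ is true at $o$. So $\mathfrak{M}^\sharp$
validates $\alpha$, and $\alpha$ does not amend $\bL$.
\end{proof}

Both bounds are optimal. At depth one the problem is decidable by
Corollary~\ref{cor:F}, and in one variable there are no amendments by
Proposition~\ref{prop:one}.

\section{Gaps That Frames Cannot Detect}

For flat axioms, the proof of Proposition~\ref{prop:test} shows that CA is
either derivable or refuted in a frame for the axioms with at most four worlds.
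In this section I show that for nested axioms there may be neither a derivation
nor a refuting frame of any size.

\begin{lem}\label{lem:kripke}
If some frame validates $\bL[\Sigma]$ and refutes CA, then some Kripke frame
validates $\Sigma$.
\end{lem}
\begin{proof}
Let $(W,f)$ be the frame. By Corollary~\ref{cor:F}(a), we can fix values of $p$
and $q$ and a world $w$ at which $F$ is true. Put
$O(x)=\bigcup_{X\subseteq W}f(x,X)$. Then $\Box\varphi$ is true at $x$ iff
$O(x)\subseteq[\varphi]$. From left to right this is the validity of MOD$'$, and
the converse is immediate. Giving $r$ the value $O(w)$ in $T_1$, we obtain
$O(x)\subseteq O(w)$ for all $x\in O(w)$.

Let $M=O(w)\cap[c_0]$, which is nonempty by $T_2$. For $x\in M$, let
\[
xR_iy\quad\text{iff}\quad y\in f(z,[c_0])\text{ for some }z\in f(x,[c_i])-[p].
\]
Any such $y$ lies in $M$, by (id) and the closure property of $O(w)$. Regard a
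valuation in $(M,R_1,R_2)$ as a valuation of the bimodal variables in $W$. By
induction, $\beta$ is true at $x\in M$ iff $t(\beta)$ is true at $x$ in $(W,f)$.
For $\beta\in\Sigma$, the truth of $A(\beta)$ at $w$ gives
$M\subseteq[t(\beta)]$. So $(M,R_1,R_2)$ validates $\Sigma$.
\end{proof}

I use the following theorem of Thomason (1972); see also (Blackburn et al.,
2001, Section 4.4). There is a finite set $\Theta$ of bimodal formulas that is
valid in no Kripke frame, but is true at every point of $(\omega,<,>)$ under
every valuation by finite and cofinite sets.

\begin{prop}\label{prop:frames}
\begin{enumerate}
\item[(a)] There is a theorem $\alpha$ of $\V$ of depth two such that
$\bL+\alpha$ is valid in exactly the same frames as $\bL^*$, but does not
contain CA.
\item[(b)] There are $2^{\aleph_0}$ logics $\bL'$ such that
$\bL\subseteq\bL'\subsetneq\bL^*$, no logic lies strictly between $\bL'$ and
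$\bL^*$, and $\bL'$ is valid in exactly the same frames as $\bL^*$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $e$ and $\boxdot_i$ be as in the proof of Proposition~\ref{prop:undec}. For
$\theta\in\Theta$, obtain $\theta'$ by writing $\theta$ without diamonds and
replacing each $\Box_i$ by $\boxdot_i$. Put
\[
\Sigma_0=\{\neg e\to\theta'\mid\theta\in\Theta\}\cup\{e\to\Diamond_2\neg e\}.
\]
In a Kripke frame validating $\Sigma_0$, the points where $e$ is false would
form a nonempty subframe validating $\Theta$. So there is no such frame. By
Lemma~\ref{lem:kripke}, all logics between $\bL[\Sigma_0]$ and $\bL^*$ are valid
in the same frames.

For nonempty $I\subseteq\omega$, define $\mathfrak{M}_I$ on $\omega\cup\{z\}$,
with $z$ new. Let $R_1$ be the relation $<$ on $\omega$. Let $R_2$ consist of
its converse, all pairs $(x,z)$ with $x\in\omega\cup\{z\}$, and the pairs
$(z,n)$ with $n\in I$. Take the finite and cofinite sets as admissible. This is
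a general frame, since $R_1^{-1}[X]$ is finite or equal to $\omega$, and
$R_2^{-1}[X]$ is cofinite for nonempty $X$. Let $\Lambda_I$ be its logic, which
is consistent. Since $e$ is true exactly at $z$ and $I\neq\emptyset$, we have
$\Sigma_0\subseteq\Lambda_I$. In particular $\K+\Sigma_0$ is consistent, and (a)
follows from Proposition~\ref{prop:embed}(b) and (d).

For (b), the formula
$\gamma_n=\neg e\land\boxdot_2^{n+1}\bot\land\neg\boxdot_2^n\bot$ is true in
$\mathfrak{M}_I$ exactly at $n$. So $\Diamond_2(e\land\Diamond_2\gamma_n)$
belongs to $\Lambda_I$ if $n\in I$, and its negation does if $n\notin I$. Hence
$\K+(\Lambda_I\cup\Lambda_J)$ is inconsistent whenever $I\neq J$.

By Proposition~\ref{prop:embed}(b), $\CA\notin\bL[\Lambda_I]$. The union of a
chain of logics without CA is a logic without CA. By Zorn's lemma, there is a
logic $\bL_I$ that is maximal among those between $\bL[\Lambda_I]$ and $\bL^*$
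which do not contain CA. Any strictly larger sublogic of $\bL^*$ contains CA,
and so equals $\bL^*$. Since $\bL[\Sigma_0]\subseteq\bL_I$, the logics $\bL_I$
and $\bL^*$ are valid in the same frames. Finally, if $\bL_I=\bL_J$ with
$I\neq J$, this logic would include $\bL[\Lambda_I\cup\Lambda_J]=\bL^*$, which
is impossible. So the logics $\bL_I$ are pairwise distinct.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Blackburn, P., de Rijke, M., and Venema, Y. 2001. \emph{Modal Logic}.
Cambridge University Press.
\item Blok, W. J. 1978. On the degree of incompleteness in modal logics and the
covering relation in the lattice of modal logics. Report 78-07, University of
Amsterdam.
\item Chagrov, A. V. 1990. Undecidable properties of extensions of provability
logic, I and II. \emph{Algebra and Logic}, 29.
\item Jankov, V. A. 1963. The relationship between deducibility in the
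intuitionistic propositional calculus and finite implicational structures.
\emph{Soviet Mathematics Doklady}, 4, 1203--1204.
\item Koons, R. 2026. Defeasible reasoning, supplement ``David Lewis's
conditional logic''. \emph{The Stanford Encyclopedia of Philosophy} (Spring 2026
Edition).
\item Kracht, M. 1995. Highway to the danger zone. \emph{Journal of Logic and
Computation}, 5, 93--109.
\item Kracht, M., and Wolter, F. 1997. Simulation and transfer results in modal
logic: a survey. \emph{Studia Logica}, 59, 149--177.
\item Kraus, S., Lehmann, D., and Magidor, M. 1990. Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence}, 44,
167--207.
\item Lewis, D. 1971. Completeness and decidability of three logics of
counterfactual conditionals. \emph{Theoria}, 37, 74--85.
\item Lewis, D. 1973. \emph{Counterfactuals}. Harvard University Press.
\item Lewis, D. 1974. Intensional logics without iterative axioms.
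\emph{Journal of Philosophical Logic}, 3, 457--466.
\item Matiyasevich, Yu. V. 1967. Simple examples of undecidable associative
calculi. \emph{Soviet Mathematics Doklady}, 8, 555--557.
\item Nute, D. 1980. \emph{Topics in Conditional Logic}. Reidel.
\item Nute, D. 1984. Conditional logic. In \emph{Handbook of Philosophical
Logic}, Vol.~II, 387--439. Reidel.
\item Rosella, G., and Weiss, Y. 2026. Post completeness in conditional logic.
arXiv:2607.21320.
\item Takahashi, T. 2025. Decidability of being a union-splitting.
arXiv:2510.14520.
\item Thomason, S. K. 1972. Semantic analysis of tense logics. \emph{Journal of
Symbolic Logic}, 37, 150--158.
\item Thomason, S. K. 1974. Reduction of tense logic to modal logic, I.
\emph{Journal of Symbolic Logic}, 39, 549--551.
\item Thomason, S. K. 1982. Undecidability of the completeness problem of modal
logic. In \emph{Universal Algebra and Applications}, Banach Center Publications
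9, 341--345.
\item Wen, X. 2019. On axiomatization of Lewis' conditional logics.
arXiv:1910.06202.
\end{list}

\end{document}
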